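# Minimax Compressed Sensing Reconstruction with Generalized Elastic Net Prior: A Staircase of Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse signal in $\mathbb R^n$ is measured by a fixed $m\times n$ matrix. The decoder also holds a copy of the signal in white Gaussian noise of variance $\sigma_s^2$, the generalized elastic net prior (GENP) of Wang and Liang. We ask how much of the error of this prior survives exact measurements, for the best estimator and the worst signal. The answer is a staircase with jumps at $k/m=1/2,\,2/3,\,3/4,\dots$. On its $L$-th step, the total minimax risk of almost every matrix is exactly $r_L\sigma_s^2$, where $r_L$ is the risk of the hardest Gaussian estimation problem with $L$ candidates. No matrix does better, and the identity holds in finite dimensions. For Gaussian matrices the staircase ends in a cliff. When $k$ and $n/k$ are large, $k+1$ measurements leave a risk of about $2\sigma_s^2\log k$, whereas $k$ measurements leave $2\sigma_s^2k\log(n/k)$, the same as none. For $m\le k$ we construct asymptotically optimal matrices, whose risk is $2\sigma_s^2(k-m)\log(n/k)$ to leading order.

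## 1. Introduction

Let $\Sigma_k$ be the set of vectors in $\mathbb R^n$ with at most $k$ nonzero entries. We wish to reconstruct $x\in\Sigma_k$ from
$$y=Ax+w,\qquad \tilde x=x+e,\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and the noises $w\sim\mathcal N(0,\sigma^2I)$ and $e\sim\mathcal N(0,\sigma_s^2I)$ are independent. As usual,
$$\delta=m/n,\qquad \varepsilon=k/n,\qquad \rho=k/m .$$

Wang and Liang [1] call $\tilde x$ the generalized elastic net prior (GENP). They add a multiple of $\|\tilde x-z\|^2$ to the LASSO objective and analyse the resulting GENP-LASSO for a Gaussian matrix drawn independently of $x$. Its noise sensitivity is finite on the whole $(\delta,\rho)$ plane, so the phase transition of [2] disappears. As $\sigma\to0$, their minimax mean squared error (MSE) per entry tends to
$$\sigma_s^2\,\big(M^\pm(\varepsilon)-\delta\big)_+ ,\tag{2}$$
where $M^\pm$ is the minimax MSE of soft thresholding.

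A sensing device is built once and must then handle every signal. In this paper we therefore fix $A$, allow every estimator, and ask how much of the error of the GENP must remain. Define the normalized *total* risk
$$R(A,\sigma)=\sigma_s^{-2}\inf_{\hat x}\ \sup_{x\in\Sigma_k}E\|\hat x(y,\tilde x)-x\|^2,\qquad R(A)=R(A,0),\qquad R^*=\inf_AR(A).\tag{3}$$

The question needs both the GENP and the fixed matrix. Without the GENP, the noiseless risk of a generic matrix is zero for $\rho\le1/2$ and infinite otherwise, by the classical uniqueness criterion [3]. If $x$ is fixed before a Gaussian matrix is drawn, $k+1$ measurements almost surely determine it [4].

Our answer has three parts.

1. For $\rho<1$ and $L=\lceil\rho/(1-\rho)\rceil$, almost every matrix satisfies
$$R(A)=R^*=r_L,$$
outside explicit windows next to the jumps that vanish in the large system limit. The constants $0=r_1<r_2<\cdots$ do not depend on $n$, $m$ or $k$. The same value is the limit of $R(A,\sigma)$ as $\sigma\to0$ (Sec. 3).
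2. As $\rho\uparrow1$, the risk grows like $2\log\frac1{1-\rho}$. For large $n$, continuous nonlinear measurements cannot improve on this. For Gaussian matrices with $n/k\to\infty$, the risk jumps at $\rho=1$ to that of denoising $\tilde x$ alone (Sec. 4).
3. For $\rho\ge1$, Gaussian matrices cease to be optimal. We determine $R^*$ to leading order when $k$ and $n/k$ are large (Sec. 5).

Thus the GENP makes the risk finite, as in [1], but this finite risk has infinitely many phase transitions. Our results are information-theoretic, and the estimators use exhaustive search.

### 1.1. Related work

Mota, Deligiannis and Rodrigues [5] bound the number of Gaussian measurements needed by $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization with an initial estimate. Renna *et al.* [6] treat Gaussian mixture signals with side information. Ma *et al.* [7] develop Bayesian message passing with side information, and its state evolution is proved in [8]. These results concern signals that are independent of the matrix. We know of no earlier evaluation of (3).

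Our upper bounds rest on list decoding. The generalized Singleton bound of Shangguan and Tamo [9] and Roth [10] limits decoding with lists of size $L$ to $\rho\le L/(L+1)$, up to rounding. Brakensiek, Gopi and Makam [11] proved that generic codes attain it. The locations of our jumps come from these works. Selecting from a list by means of side information is an idea studied by Guruswami [12]. Lists of sparse approximations are studied in [13].

A list size does not determine a risk. For example, any number of candidates on a line has normalized risk at most one. We adapt the block construction behind the Singleton bound to show that *every* geometry of $L$ candidates occurs, for *every* matrix. This makes the answer exact. The behavior for $\rho\ge1$ is also not determined by list sizes, since it changes when the columns of $A$ are rescaled.

Other tools that we borrow are the I-MMSE identity [14], the spike priors of sparse denoising [15], Gaussian sample splitting [16], and the generalized van Kampen–Flores theorem [17, 18].

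## 2. Background: Minimax MSE of Denoising and List Decoding

Since $\Sigma_k$ is a cone, we take $\sigma_s=1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, $Z$ is standard Gaussian, and $C$ denotes absolute constants. By Jensen's inequality, randomizing an estimator does not lower its risk. In particular $R(A,\sigma)\ge R(A)$, because the decoder can add the noise $w$ itself.

### 2.1. Soft thresholding

In unit noise, soft thresholding at level $\alpha$ has MSE at most $1+\alpha^2$ at every point. Its MSE at zero is $s_0(\alpha)=E(|Z|-\alpha)_+^2\le e^{-\alpha^2/2}$. The function in (2) is [2]
$$M^\pm(\varepsilon)=\inf_{\alpha\ge0}\big\{\varepsilon(1+\alpha^2)+(1-\varepsilon)s_0(\alpha)\big\}.\tag{4}$$
It is concave and continuous, and $M^\pm(1)=1$.

### 2.2. Finite parameter sets

For a finite set $\Theta\subset\mathbb R^d$, put
$$\mathcal R(\Theta)=\inf_f\max_{\theta\in\Theta}E\|f(\theta+Z)-\theta\|^2,\qquad r_L=\sup_{d,\ |\Theta|\le L}\mathcal R(\Theta).\tag{5}$$
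The projection of the observation onto the affine hull of $\Theta$ is sufficient, and projecting an estimate onto that hull does not increase its loss. Hence $\mathcal R$ is invariant under isometric embeddings, and $d=L-1$ suffices in (5).

For a bounded random vector $X$, write $Y_t=\sqrt t\,X+Z$ and $\operatorname{mmse}(X|W)=E\|X-E[X|W]\|^2$. By the minimax theorem, $r_L$ is the supremum of $\operatorname{mmse}(X|Y_1)$ over all $X$ with at most $L$ atoms. The I-MMSE identity [14] states that
$$I(X;Y_t)=\frac12\int_0^t\operatorname{mmse}(X|Y_s)\,ds,\tag{6}$$
and the integrand is nonincreasing. We need two estimates of a standard kind, proved in Appendix A.

**Lemma 2.1.** *Fix $\zeta\in(0,1)$.*

*(1) If $(X,W)$ is independent of $Z$, then*
$$\operatorname{mmse}(X|Y_1,W)\ge\operatorname{mmse}(X|Y_{1+\zeta})-\frac2\zeta I(W;Y_{1+\zeta}).$$

*(2) Let $N\to\infty$, and let $u_1,\dots,u_N$ be unit vectors with $\max_{i\ne j}|\langle u_i,u_j\rangle|\to0$. If $X$ is uniform on $\{au_j\}$, then $\operatorname{mmse}(X|Y_1)\ge(1-o(1))a^2$, uniformly for $1\le a^2\le(2-\zeta)\log N$.*

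### 2.3. Generic matrices

We call $G\in\mathbb R^{m\times n}$ *generic* if, for every $L\ge1$, there are no distinct $x_0,\dots,x_L\in\mathbb R^n$ with
$$Gx_0=\dots=Gx_L,\qquad \sum_{j=0}^L\|x_j\|_0\le Lm.\tag{7}$$
Lebesgue-almost every matrix is generic. This is the implication (a)$\Rightarrow$(b) of [11, Theorem 1.12], applied to the real code generated by the rows of $G$. Consequently, if $m\le(L+1)(m-k)$, then at most $L$ vectors of $\Sigma_k$ share the same measurements.

## 3. The Minimax Risk for $\rho<1$

### 3.1. A lower bound for every matrix

**Proposition 3.1.** *Let $k<m$, and let $\Theta\subset\mathbb R^d$ have $N$ points, where*
$$n\ge m+d,\qquad N(m-k+d)\le m+d.\tag{8}$$
*For every $A\in\mathbb R^{m\times n}$, the set $\Sigma_k$ contains an isometric copy of $\Theta$ on which $A$ is constant. Hence $R(A)\ge\mathcal R(\Theta)$.*

**Proof.** Take a set $T$ of $m+d$ coordinates. The vectors of $\ker A$ supported in $T$ form a space of dimension at least $d$. Let $H$ be a linear isometry from $\mathbb R^d$ into that space.

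By (8), $T$ contains disjoint sets $T_1,\dots,T_N$, each of size $m-k+d$. Write $\Theta=\{\theta_1,\dots,\theta_N\}$. Let $v$ agree with $H\theta_j$ on $T_j$ for each $j$, and vanish elsewhere. Put
$$x_j=H\theta_j-v .$$
Then $x_j$ is supported in $T\setminus T_j$, which has $k$ elements. Moreover $Ax_j=-Av$ and $\|x_i-x_j\|=\|\theta_i-\theta_j\|$. On these signals $y$ is constant, so an estimator can use only $\tilde x$. ∎

### 3.2. An estimator for generic matrices

We first show that, for a fixed matrix, the lists of Sec. 2.3 tolerate perturbations. This will be used again in Sec. 5.

**Lemma 3.2.** *Let $G$ be generic and $m\le(L+1)(m-k)$. There is a constant $K$, depending on $G$, $k$ and $L$, with the following property. For every $b>0$ there is a Borel map $y\mapsto\mathcal L_b(y)$, whose values are nonempty sets of at most $L$ rational vectors, such that*
$$x\in\Sigma_k,\quad\|y-Gx\|<b\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal L_b(y))\le Kb .$$

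**Proof.** Fix $L+1$ sets of $k$ coordinates. On the tuples $(x_0,\dots,x_L)$ supported in these sets, consider the linear map $\Phi=(G(x_j-x_0))_{j=1}^L$. By genericity, $\ker\Phi$ lies in the union of the subspaces $\{x_i=x_j\}$, $i<j$.

A real vector space is not a finite union of proper subspaces, so $\ker\Phi$ lies in one of them. For that pair, $x_i-x_j$ is a linear function of $\Phi$. There are finitely many choices of supports, so some $K>0$ satisfies
$$\min_{i<j}\|x_i-x_j\|\le\frac K2\max_j\|G(x_j-x_0)\|\qquad\text{for all }x_0,\dots,x_L\in\Sigma_k.\tag{9}$$

Scan the rational points of $\Sigma_k$ in a fixed order. Keep $x$ if $\|y-Gx\|<b$ and $x$ is farther than $Kb$ from every point already kept. By (9), at most $L$ points are kept. If none is kept, output $\{0\}$. The required implication holds for rational $x$, and then for all $x$ by density. The output is determined by countably many Borel conditions on $y$. ∎

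**Proposition 3.3.** *If $A$ is generic and $m\le(L+1)(m-k)$, then*
$$R(A)\le\limsup_{\sigma\to0}R(A,\sigma)\le r_L .$$

**Proof.** Fix $\zeta>0$, and choose $B$ such that $4E[\|Z\|^2\mathbf 1\{\|Z\|>B\}]\le\zeta$ for $Z\in\mathbb R^n$. For each rational list $\Theta$ of at most $L$ points, take an estimator whose risk on $\Theta$ is at most $r_L+\zeta$. Let $f_\Theta(v)$ be the projection of its output onto the ball of radius $B$ around the observation $v$.

If $\|Z\|\le B$, this ball contains the true point, so the projection does not increase the loss. Otherwise the loss is at most $4\|Z\|^2$. Thus $f_\Theta$ has risk at most $r_L+2\zeta$ on $\Theta$.

Put $g(v)=f_\Theta(v)-v$, so that $\|g\|\le B$. With $\phi$ the standard Gaussian density on $\mathbb R^n$, the risk at an arbitrary $x$ is
$$\int\|g(v)+v-x\|^2\,\phi(v-x)\,dv .$$
This is at most $E(B+\|Z\|)^2$, and its gradient in $x$ is bounded in terms of $n$ and $B$ only. So there is $b>0$, independent of $\Theta$, such that the risk is at most $r_L+3\zeta$ within distance $Kb$ of $\Theta$.

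Now use $\hat x=f_{\mathcal L_b(y)}(\tilde x)$. Since $w$ and $e$ are independent, Lemma 3.2 bounds its risk at every $x\in\Sigma_k$ by
$$r_L+3\zeta+P(\|w\|\ge b)\,E(B+\|Z\|)^2 .$$
Let $\sigma\to0$ and then $\zeta\to0$. ∎

### 3.3. The staircase

The two bounds meet, which gives our main result.

**Proposition 3.4.** *Let $L\ge1$, $n\ge m+L-1$, and*
$$L(m-k)+(L-1)^2\ \le\ m\ \le\ (L+1)(m-k).\tag{10}$$
*Every matrix satisfies $R(A,\sigma)\ge r_L$ for all $\sigma\ge0$. Almost every matrix satisfies*
$$R(A)=\lim_{\sigma\to0}R(A,\sigma)=R^*=r_L .$$

**Proof.** For $N=L$ and $d=L-1$, the second condition in (8) is the left inequality in (10). Apply Proposition 3.1 and take the supremum over $\Theta$. The right inequality in (10) is the hypothesis of Proposition 3.3. ∎

For fixed $\delta<1$ and $\frac{L-1}L<\rho\le\frac L{L+1}$, the hypotheses hold for all large $n$. The next proposition shows that there is a jump between every two consecutive steps.

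**Proposition 3.5.** *The sequence $r_L$ is strictly increasing, $r_L\le2\log L$, and $r_L\sim2\log L$ as $L\to\infty$. Moreover $r_1=0$ and*
$$r_2=\max_{s>0}\ s\big(1-E\tanh(s+\sqrt s\,Z)\big).$$

**Proof.** See Appendix B. ∎

Numerically, $r_2\approx0.48$. For example, take $m=100$ and any $n\ge103$. A Gaussian matrix then almost surely has the following risks.

| $k$ | 1–50 | 51–66 | 68–75 | 78–80 |
|---|---|---|---|---|
| $R(A)$ | $0$ | $r_2$ | $r_3$ | $r_4$ |

The first step is classical exact recovery. On the second, the *sum* of the squared errors over all $n$ entries has a smaller expectation than the squared error of one entry of the GENP. By comparison, (2) gives GENP-LASSO a total error proportional to $n$ wherever $M^\pm(\varepsilon)>\delta$.

## 4. The Transition at $\rho=1$

### 4.1. Approaching from below

When $m-k$ is small, (10) may have no solution $L$. Configurations of low dimension still give a sharp result.

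**Proposition 4.1.** *Let $k<m$ and $\Lambda=m/(m-k)\to\infty$.*

*(1) Every generic matrix satisfies $R(A)\le2\log\Lambda$.*

*(2) If $n\ge m+\lceil\log^2\Lambda\rceil$, then $R^*\ge(2-o(1))\log\Lambda$.*

*(3) If $n\ge\Lambda m$, the same lower bound holds when $y=F(x)$ for any continuous map $F:\mathbb R^n\to\mathbb R^m$.*

**Proof.** (1) Apply Propositions 3.3 and 3.5 with $L=\lceil\Lambda\rceil-1$.

(2) Put $d=\lceil\log^2\Lambda\rceil$ and $N=\lfloor\Lambda/(d+1)\rfloor$. Then $\log N\sim\log\Lambda$. Also $N(m-k+d)\le N(d+1)(m-k)\le m$, so (8) holds. By a union bound for random unit vectors, $\mathbb R^d$ contains $N$ unit vectors whose inner products are $O(\sqrt{\log N/d})=o(1)$. Scale them by $\sqrt{(2-\zeta)\log N}$, and apply Lemma 2.1(2) and Proposition 3.1. Then let $\zeta\to0$.

(3) We use the generalized van Kampen–Flores theorem [17, 18]. Let $p$ be prime, and let a simplex of dimension at least $(p-1)(m+2)$ be mapped continuously into $\mathbb R^m$. Then there are $p$ pairwise disjoint faces, each of dimension at most $\lceil(p-1)m/p\rceil$, whose images have a common point.

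Choose a prime $p\in[\Lambda/4,\Lambda/2]$. Then $(p-1)(m+2)\le n-1$. Also $p(m-k+1)\le m$, which gives $(p-1)m/p\le k-1$. Apply the theorem to $v\mapsto F(av/\|v\|)$ on the standard simplex of $\mathbb R^n$.

We obtain $p$ vectors of $\Sigma_k$ with norm $a$, disjoint supports and equal measurements. Lemma 2.1(2) with $a^2=(2-\zeta)\log p$ completes the proof. ∎

### 4.2. Gaussian matrices for $\rho\ge1$

The remaining lower bounds use the following prior. Let $n/k\to\infty$, fix $\zeta\in(0,1/4)$, and put
$$N=\lfloor n/k\rfloor,\qquad a^2=(2-4\zeta)\log N .$$
A *block prior* has $q$ disjoint blocks of $N$ coordinates, each containing one nonzero entry at an independent uniform position. The amplitudes lie in $[a,a+1]$ and are independent of the positions.

Eventually $(1+\zeta)(a+1)^2\le(2-\zeta)\log N$. Revealing the amplitudes and applying Lemma 2.1(2) in each block therefore gives
$$\operatorname{mmse}(X|Y_{1+\zeta})\ge(1-o(1))\,qa^2.\tag{11}$$

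**Proposition 4.2.** *Let $m\le k$ and $n/k\to\infty$, and let $A$ have i.i.d. centered Gaussian entries. Then*
$$\frac{R(A)}{2k\log(n/k)}\to1\quad\text{in probability}.$$

**Proof.** Soft thresholding $\tilde x$ at $\alpha^2=2\log(n/k)$ gives $R(A)\le2k\log(n/k)+2k$.

Adding rows cannot increase $R(A)$, and multiplying $A$ by a nonzero scalar does not change it. For the lower bound we may thus assume that $m=k$ and that the entries have variance $1/k$. Let $X$ follow a block prior with $k$ blocks and independent amplitudes uniform on $[a,a+1]$. Let $S$ be its support.

Fix $A$. Given $S$, the vector $y$ is uniform on a parallelepiped of volume $|\det A_S|$. Gaussian distributions maximize differential entropy for a given second moment, so
$$I(S;y)\le\frac k2\log\frac{2\pi e\,E\|AX\|^2}{k}-E_S\log|\det A_S| .$$

Now average over $A$. The mean of $\|AX\|^2$ is at most $k(a+1)^2$. The variable $(\det A_S)^2$ is distributed as a product of independent variables $\chi_j^2/k$, $1\le j\le k$. Since $E\log\chi_j^2\ge\log j-C$, we have $E\log|\det A_S|\ge-Ck$. By Jensen's inequality,
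$$E_A\,I(S;y)\le k\log(a+1)+Ck=o(ka^2).$$
Markov's inequality gives $I(S;y)=o(ka^2)$ in probability.

Given $S$, the total variance of $X$ is $k/12$. Hence
$$I(y;Y_{1+\zeta})\le I(S;y)+I(X;Y_{1+\zeta}\,|\,S)\le I(S;y)+k .$$
Lemma 2.1(1) with $W=y$, together with (11), gives $R(A)\ge(1-o(1))ka^2$ in probability. Let $\zeta\to0$. ∎

For example, let $n=k^2$. A Gaussian matrix with $k$ rows has risk $(2+o(1))k\log k$. One more row reduces it to $(2+o(1))\log k$.

## 5. Asymptotically Optimal Matrices for $\rho\ge1$

One feature of the GENP stressed in [1] is that it permits $\rho>1$. Proposition 4.2 shows that Gaussian measurements are then of no first-order use for very sparse signals. A suitable matrix, however, removes essentially one nonzero entry per measurement.

**Proposition 5.1.** *Let $m\le k$, and put $n'=n-m+1$ and $k'=k-m+1$.*

*(1) For every $\zeta\in(0,1/2)$,*
$$\sqrt{R^*}\le\sqrt{\frac{n'M^\pm(k'/n')}{1-2\zeta}}+C\sqrt{\frac{\log n}{\zeta}} .\tag{12}$$

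*(2) If $k\to\infty$ and $n/k\to\infty$, then, uniformly in $m\le k$,*
$$R^*=2(k-m)\log(n/k)+o\big(k\log(n/k)\big).$$

**Proof.** See Appendix C. ∎

The matrices behind (12) are
$$A=G\operatorname{diag}(\beta,\beta^2,\dots,\beta^n),$$
with $G$ generic and $\beta$ large. The decoder uses the GENP to subtract the entries of low index from $y$. The scaling makes the subtraction error negligible, so the last $m-1$ nonzero entries can be list decoded. The other entries are denoised.

At $m=k$, (12) gives $R^*=O(\log n)$, so the cliff of Proposition 4.2 can be avoided. For fixed $\delta\le\varepsilon<1$, it gives
$$\limsup_{n\to\infty}\frac{R^*}n\le(1-\delta)\,M^\pm\!\Big(\frac{\varepsilon-\delta}{1-\delta}\Big)\le M^\pm(\varepsilon)-\delta.\tag{13}$$
The second inequality follows from concavity and $M^\pm(1)=1$. Thus our bound is never worse than (2), although it holds for all signals with a single matrix.

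## 6. Conclusions and Future Work

With a GENP and exact measurements, the minimax risk of a generic matrix for $\rho<1$ is that of the hardest Gaussian problem with $\lceil\rho/(1-\rho)\rceil$ candidates, whenever (10) holds and $n\ge m+L-1$. No matrix improves on it. For $\rho\ge1$ the choice of matrix matters, and we have found the leading term of both the Gaussian and the optimal risk in the sparse regime.

Several questions remain. We do not know whether a regular simplex attains $r_L$ for $L\ge3$. The exact risk inside the windows excluded by (10) is open, as is the limit of $R^*/n$ for fixed $\delta<\varepsilon$. We have not quantified the convergence as $\sigma\to0$ in Proposition 3.4. Finally, the matrices of Sec. 5 have a very large dynamic range, and it would be useful to know how much of their gain survives a power constraint in noise.

## Appendix A. Proof of Lemma 2.1

(1) Since $W$ and $Y_t$ are independent given $X$, we have $I(X;Y_t)-I(X;Y_t|W)=I(W;Y_t)$. Applying (6) with and without conditioning on $W$ gives
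$$\int_1^{1+\zeta}\big[\operatorname{mmse}(X|Y_t)-\operatorname{mmse}(X|Y_t,W)\big]dt=2I(W;Y_{1+\zeta})-2I(W;Y_1).$$
The right side is at most $2I(W;Y_{1+\zeta})$. By monotonicity, the integrand is at least $\operatorname{mmse}(X|Y_{1+\zeta})-\operatorname{mmse}(X|Y_1,W)$.

(2) Put $\mu=\max_{i\ne j}|\langle u_i,u_j\rangle|$. When $X=au_i$, the posterior probability of the true point is at most
$$\exp\Big\{a\Big[(1+\mu)a+\langle u_i,Z\rangle-\max_{j\ne i}\langle u_j,Z\rangle\Big]\Big\}.$$
By the Sudakov–Fernique inequality, the maximum has mean at least $(1-o(1))\sqrt{2\log N}$. Its variance is at most one. The bound therefore tends to zero in probability, uniformly in $i$ and $a$.

Let $X'$ be a draw from the posterior, independent of $X$ given $Y_1$. Then $P(X'=X)\to0$, and
$$\operatorname{mmse}(X|Y_1)=\tfrac12E\|X-X'\|^2\ge(1-\mu)\,a^2\,P(X'\ne X).\qquad∎$$

## Appendix B. Proof of Proposition 3.5

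If $X$ has at most $L$ atoms, (6) gives $\operatorname{mmse}(X|Y_1)\le2I(X;Y_1)\le2\log L$. Lemma 2.1(2) with orthonormal vectors gives the matching asymptotic lower bound.

For two points $\pm\sqrt s$, the Bayes risk is concave and symmetric in the prior weights, so equal weights are least favorable. The posterior mean is then $\sqrt s\tanh(\sqrt s\,Y_1)$, which gives the formula for $r_2$. In particular $r_2>r_1=0$.

It remains to show that $r_{L+1}>r_L$ for $L\ge2$. Let $X$ be nonconstant with at most $L$ atoms, and let $c$ be an atom of mass at least $1/L$. We split this atom in a new direction. For $0<a\le1/2$ and an independent uniform sign $\xi$, put
$$U=a\,\xi\,\mathbf 1\{X=c\}.$$
The vector $(X,U)$ has at most $L+1$ atoms. It is observed through $Y=X+Z$ and $Y'=U+Z'$, with independent standard noises.

*The new coordinate.* Revealing $X$ and using $\tanh^2t\le t^2$, we obtain
$$\operatorname{mmse}(U|Y,Y')\ge\frac{a^2}L\big(1-a^2(1+a^2)\big)\ge\frac{a^2}{2L}.$$

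*The old coordinates.* Put $\pi=P(X=c|Y)$, $\pi'=P(X=c|Y,Y')$ and $\Delta=c-E[X|Y,X\ne c]$. Given $X\ne c$, the variable $Y'$ is pure noise. Hence
$$E[X|Y,Y']-E[X|Y]=(\pi'-\pi)\Delta .$$
Let $\ell=e^{-a^2/2}\cosh(aY')$. Given $Y$, the law of $Y'$ has density $1-\pi+\pi\ell\ge e^{-a^2/2}$ relative to $\mathcal N(0,1)$, and
$$\pi'-\pi=\frac{\pi(1-\pi)(\ell-1)}{1-\pi+\pi\ell}.$$
Under $\mathcal N(0,1)$, the mean of $(\ell-1)^2$ is $\cosh(a^2)-1$. Therefore
$$E[(\pi'-\pi)^2|Y]\le\pi^2(1-\pi)^2e^{a^2/2}\big(\cosh(a^2)-1\big)\le a^4\pi(1-\pi).$$
By the law of total variance, $E[\pi(1-\pi)\|\Delta\|^2]\le\operatorname{mmse}(X|Y)$. It follows that
$$\operatorname{mmse}(X|Y,Y')\ge(1-a^4)\operatorname{mmse}(X|Y).$$

Adding the two estimates and taking the supremum over $X$ gives
$$r_{L+1}\ge(1-a^4)\,r_L+\frac{a^2}{2L}.$$
This exceeds $r_L$ for small $a$. ∎

## Appendix C. Proof of Proposition 5.1

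**Part (1).** Let $A=GD$, where $G$ is generic, $D=\operatorname{diag}(\beta,\dots,\beta^n)$ and $\beta>1$. We write $x_{\le t}$ and $x_{>t}$ for the restrictions of $x$ to the indicated indices, padded with zeros.

*Splitting the GENP.* Consider independent observations $\tilde x^{(i)}=x+e^{(i)}$, $i=1,2,3$, in white Gaussian noise with precisions $\zeta$, $1-2\zeta$ and $\zeta$. Their precision-weighted mean is sufficient and has law $\mathcal N(x,I)$. The decoder can therefore generate them from $\tilde x$.

*The candidates.* Lemma 3.2 applies to $G$ with sparsity $m-1$ and list size $m$. Its constant $K$ does not depend on $\beta$. For each $t\in\{1,\dots,n'\}$, form
$$y_t=y-A\tilde x^{(1)}_{\le t}=G(Dx_{>t})-Ae^{(1)}_{\le t},\qquad b_t=\beta^{t+1/2}.$$
Each $u\in\mathcal L_{b_t}(y_t)$ yields a candidate estimate. On the indices above $t$, it equals $D^{-1}u$. On the others, it is the soft thresholding of $\tilde x^{(2)}$ at level $\alpha/\sqrt{1-2\zeta}$, where $\alpha$ attains $M^\pm(k'/n')$. We also include $\tilde x^{(2)}$ itself. There are at most $nm+1\le n^2$ candidates.

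*One candidate is good.* Enlarge the support of $x$ to exactly $k$ indices, and let $t$ be the $k'$-th smallest of them. Then $t\le n'$, the vector $x_{>t}$ is $(m-1)$-sparse, and $x_{\le t}$ is $k'$-sparse. By (4), the thresholding error on the indices up to $t$ has mean square at most
$$Q=\frac{n'M^\pm(k'/n')}{1-2\zeta}.$$

Let $\mathcal E$ be the event $\|G\|\,\|e^{(1)}\|<\sqrt\beta$. On $\mathcal E$ we have $\|Ae^{(1)}_{\le t}\|<b_t$, so some $u$ in the list satisfies
$$\|(D^{-1}u-x)_{>t}\|\le\beta^{-t-1}Kb_t=K\beta^{-1/2}.$$
Outside $\mathcal E$ we use the candidate $\tilde x^{(2)}$, which is independent of $\mathcal E$. Thus the candidate $f_*$ nearest to $x$ satisfies
$$E\|f_*-x\|^2\le Q+\frac{K^2}\beta+\frac{n\,P(\mathcal E^c)}{1-2\zeta}.\tag{14}$$
The last two terms do not depend on $x$ and vanish as $\beta\to\infty$.

*Selection.* Let $\hat x$ be the candidate nearest to $\tilde x^{(3)}$. Let $V$ be the maximum of $|\langle e^{(3)},f-f_*\rangle|/\|f-f_*\|$ over the candidates $f\ne f_*$. The candidates are independent of $e^{(3)}$, so $EV^2\le C\zeta^{-1}\log n$. By the choice of $\hat x$,
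$$\|\hat x-x\|^2-\|f_*-x\|^2\le2\langle e^{(3)},\hat x-f_*\rangle\le2V\big(\|\hat x-x\|+\|f_*-x\|\big).$$
Hence $\|\hat x-x\|\le\|f_*-x\|+2V$. Minkowski's inequality and (14) give (12) as $\beta\to\infty$.

**Part (2), upper bound.** Taking $\alpha^2=2\log(n/k)$ in (4) gives
$$n'M^\pm(k'/n')\le k'\big(1+2\log(n/k)\big)+k .$$
Also $\log n=o(k\log(n/k))$. Insert these estimates in (12), and then let $\zeta\to0$.

**Part (2), lower bound.** Assume that $q=k-m\ge1$, and let $A$ be arbitrary. Enlarging its row space cannot increase the risk, so we may assume that $A$ has rank $m$. Choose a set $T$ of $m$ columns that maximizes $|\det A_T|$.

Take $N$ and $a$ as in Sec. 4.2. Since $qN\le n-m$, there is a set $J$ of $qN$ indices disjoint from $T$. Put $B=A_T^{-1}A_J$. Every square minor of $B$ equals $\pm\det A_{T'}/\det A_T$ for some set $T'$ of $m$ columns. It therefore has absolute value at most one.

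Let $X\in\mathbb R^J$ follow the block prior with $q$ blocks and all amplitudes equal to $a$. Define $x_J=X$ and $x_T=-BX$, with zeros elsewhere. Then $x\in\Sigma_k$ and $Ax=0$. The only informative observations are $\tilde x_J=X+e_J$ and $W=\tilde x_T$.

We have $\operatorname{Cov}(X)\preceq(a^2/N)I$. The Gaussian entropy bound and the Cauchy–Binet formula give
$$e^{2I(X;W)}\le\det\Big(I+\frac{a^2}NBB^T\Big)\le\sum_{j\ge0}\binom mj\binom{qN}j\Big(\frac{a^2}N\Big)^j\le\sum_{j\ge0}\frac{(mqa^2)^j}{(j!)^2}\le e^{2a\sqrt{mq}} .$$
Hence $I(W;Y_{1+\zeta})\le I(X;W)\le ak/2$. By Lemma 2.1(1) and (11),
$$R(A)\ge(1-o(1))\,qa^2-\frac{ak}\zeta=(2-4\zeta)(k-m)\log(n/k)-o\big(k\log(n/k)\big),$$
uniformly in $A$ and $m$. Let $\zeta\to0$. ∎
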